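# Rank reduction by invertible layers in compositional tensor trains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compositional tensor train can spend its first layers on a change of coordinates and its last layer on a tensor-train (TT) representation of the target. We ask how much rank a change of coordinates can remove if it may be arbitrarily nonlinear but may not add variables.

We construct one explicit homeomorphism after which every $\Lambda$-Lipschitz function from $[0,1]^d$ to $[-1,1]$ has small TT ranks at uniform accuracy $\varepsilon$. For fixed $d$, the ranks are at most $\varepsilon^{-2}\operatorname{polylog}(\Lambda/\varepsilon)$. For fixed $\Lambda$ and $\varepsilon$, they are $d^{O(\log d)}$, while in the original coordinates they can be exponential in $d$.

Bounded rank is impossible. We exhibit functions that need rank at least $c\log\Lambda/\log\log\Lambda$, at accuracy of order $1/\log\Lambda$, in every continuous coordinate system. Hence invertible layers followed by a TT of bounded rank are not universal without a lift, whatever the depth and the basis.

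## 1 Introduction

This paper asks whether a high TT rank is always an artifact of the coordinates. We show that a change of coordinates removes all of the rank except a polylogarithmic remainder, and that this remainder cannot always be removed.

**Coordinates and ranks.** Eigel, Miranda, Nouy and Sommer [9] study compositional tensor trains (CTTs),
$$\mathfrak R\circ(\mathrm{Id}+\psi_L)\circ\dots\circ(\mathrm{Id}+\psi_1)\circ\mathfrak L,$$
where the lift $\mathfrak L$ and the retraction $\mathfrak R$ are linear and each $\psi_j$ is a TT. They motivate the format with two functions of high TT rank, a permuted Markov density and a correlated Gaussian. Both have low rank after a linear change of variables, which one layer can perform.

Their universality theorem uses a lift, whereas their experiments use none. Without a lift, invertible layers (small Euler steps, for instance) compose to a change of coordinates $H$. The model is then $u\circ H$ for a TT $u$. We study the smallest rank that $u$ needs.

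**Earlier work.** In fixed coordinates, worst-case ranks for isotropic smoothness classes grow like a power of $1/\varepsilon$ whose exponent is proportional to $d$; see [16]. Dektor and Venturi [6] optimize ranks over linear maps. They suggest that nonlinear maps should reach the minimal rank, because a density can be transported to a product density. Transport methods such as [5] have a Jacobian factor at their disposal, which $u\circ H$ lacks. Tran and Truong [17] obtain rank one on bands free of critical points and bound the cost of misaligned charts.

If variables may be added, Kolmogorov's theorem [10] gives a fixed embedding into $\mathbb R^{2d+1}$ on whose image every continuous function is additive, hence of rank at most two. If none are added, a flow followed by a linear readout is not universal [8], since it has no interior extrema. That obstruction disappears for a TT readout, which can have arbitrarily many extrema already at rank one. We know of no earlier bounds for general functions when the coordinates range over all homeomorphisms.

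**Contributions of this paper.** Let $\mathcal F_\Lambda$ be the set of functions $[0,1]^d\to[-1,1]$ that are $\Lambda$-Lipschitz for the maximum norm. Errors are measured in the uniform norm.

1. Affine coordinates, even when chosen for the target, can leave a rank of order $\Lambda^{\lfloor d/2\rfloor/2}$ (Proposition 3.1).
2. One piecewise linear homeomorphism gives every $f\in\mathcal F_\Lambda$ rank at most
$$\varepsilon^{-2}\big(d\ln(2\Lambda/\varepsilon)\big)^{CD\log d},\qquad D=\min\Big\{d,\ \sqrt{d\log(d/\varepsilon)},\ \Lambda/\varepsilon\Big\}$$
(Theorem 3.4). The ranks therefore escape the curse of dimensionality.
3. Any coordinates common to $\mathcal F_\Lambda$ leave a rank of order $\log\Lambda$ at accuracy $1/20$ (Theorem 4.3).
4. Coordinates chosen for the target can leave a rank of order $\log\Lambda/\log\log\Lambda$ at accuracy $1/(4\log\Lambda)$ (Theorem 4.5).

For fixed $d$, the optimal worst-case rank in the last two settings is thus $(\log\Lambda)^{\Theta(1)}$.

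**Structure of the paper.** Section 2 fixes notation and a sampling tool. Section 3 constructs the coordinates, proves the upper bound and realizes it by a CTT. Section 4 proves the lower bounds and the failure of universality.

## 2 Tensor formats

Throughout, $d\ge2$, $\Lambda\ge1$, $0<\varepsilon\le1/2$ and $\mathcal X=[0,1]^d$. We write $|x|$ for the maximum norm, $\mathbf 1=(1,\dots,1)$ and $\log=\log_2$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

**Functional tensor trains.** Let $\mathcal T_r$ be the set of scalar functions $u(t)=U_1(t_1)\cdots U_d(t_d)$ on $\mathbb R^d$ with continuous matrix-valued cores of size at most $r\times r$.

The *rank* of a tensor on a finite product grid is the largest rank of its $d-1$ TT unfoldings. It is subadditive, and submultiplicative under entrywise products. A tensor of rank $r$ has cores of size at most $r\times r$ [13]. Interpolating these linearly shows that its multilinear interpolant extends to an element of $\mathcal T_r$.

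**Definition 2.1 (Rank in given coordinates).** A *change of coordinates* is a continuous injective map $H:\mathcal X\to\mathbb R^d$. We set
$$\operatorname{rank}_\varepsilon(f;H)=\min\{r:\ \|f-u\circ H\|_\infty\le\varepsilon\text{ for some }u\in\mathcal T_r\}.$$

**Mixtures of tensor trains.** A real tensor on a finite product grid $\Gamma$ has *cost at most* $K\ge1$ if it is a convex combination of tensors whose rank and sup norm are both at most $K$.

The next lemma collects standard facts. Part (ii) is Maurey's sampling argument [15]; see [3] for a related result on TTs. For the approximate rank of comparisons, which underlies our use of (iii), see [1].

**Lemma 2.2 (Calculus of costs).**

(i) Cost is subadditive and submultiplicative. A bound on it is preserved by convex combinations.

(ii) If $F$ has cost at most $K$ and $0<\eta\le1$, there is a finitely valued random tensor $\tilde F$ of rank at most $CK^3\eta^{-2}\ln(2|\Gamma|)$ with $\mathbb E\tilde F=F$ and $\mathbb E\|\tilde F-F\|_\infty\le\eta$.

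(iii) Let $a(t)=\sum_ja_j(t_j)$ be integer valued, with $|a|\le A$ for an integer $A\ge1$. For every interval $I$, the tensor $1[a\in I]$ has cost at most $2+\ln A$.

*Proof.* For (i), add or multiply independent samples from the two mixtures, or merge the mixtures.

For (ii), average $S$ independent samples. Hoeffding's lemma bounds the expected maximal error by $K\sqrt{2\ln(2|\Gamma|)/S}$, and the rank is at most $KS$.

For (iii), expand $1_I$ in characters of $\mathbb Z/(2A+1)$. The coefficient of frequency $m$, $|m|\le A$, has modulus at most $\min\{1,1/(2|m|)\}$. These moduli sum to at most $2+\ln A$. Take real parts, and note that $\cos(\lambda a+\vartheta)$ has rank at most two. ∎

## 3 Rank reduction by nonlinear coordinates

We first show that affine layers leave large ranks. We then construct coordinates in which, at every point, a single variable stores the position of that point. The remaining task is to select this variable at low rank.

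### 3.1 Where affine layers fail

**Proposition 3.1 (Affine coordinates).** Let $k=\lfloor d/2\rfloor$.

(i) Some $f\in\mathcal F_\Lambda$ has $\operatorname{rank}_{1/2}(f;\mathrm{Id})\ge\frac38(\lfloor\Lambda/2\rfloor+1)^k$.

(ii) For $\Lambda\ge\Lambda_0(d)$, some $f\in\mathcal F_\Lambda$ has $\operatorname{rank}_{1/4}(f;H)\ge c_d\Lambda^{k/2}$ for all invertible affine $H$, where $c_d>0$.

*Proof.* If an $m\times m$ matrix $A$ is entrywise within $1/2$ of a matrix of rank $r$, the Eckart–Young theorem gives
$$m^2/4\ge\|A\|_F^2-r\|A\|_2^2.\tag{1}$$

(i) Any signs on a grid of mesh $2/\Lambda$ extend to an element of $\mathcal F_\Lambda$. Place a Hadamard matrix of order $m\ge\frac12(\lfloor\Lambda/2\rfloor+1)^k$ in the $k$-th unfolding. Then (1) gives $r\ge3m/4$.

(ii) Interpolate independent random signs multilinearly on the grid of mesh $h=1/\lfloor\Lambda/(d2^{d+1})\rfloor$. Multiply by $2^d$ and truncate to $[-1,1]$. This gives $f\in\mathcal F_\Lambda$. Each value $f(x)$ is symmetric. It has modulus one with probability at least $1/2$, because some interpolation weight is at least $2^{-d}$. Values at $4h$-separated points are independent.

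Fix subspaces $E,E'$ of dimensions $k,d-k$, and let $m=\lfloor(12\sqrt h)^{-k}\rfloor$. By volume comparison, $E$ contains $m$ points $e_a$ of norm at most $\sqrt h$ that are $4h$-separated. Likewise, $E'$ contains $m$ points $e'_b$ of norm at most $1/4$ that are $3\sqrt h$-separated. For small $h$, the matrix $A_{ab}=f(\frac12\mathbf 1+e_a+e'_b)$ has independent entries. By Hoeffding's inequality and [18, Theorem 4.4.5], outside an event of probability $Ce^{-cm}$,
$$\|A\|_F^2\ge m^2/3,\qquad\|A\|_2\le C\sqrt m.$$

Pairs of subspaces have a net of precision $1/(8\Lambda)$ and size $h^{-O(d^2)}$. For large $\Lambda$, one $f$ therefore satisfies these two bounds on the whole net.

Given $H$, take the net pair approximating the preimages, under the linear part of $H$, of $\mathbb R^k\times0$ and $0\times\mathbb R^{d-k}$. Moving the $e_a,e'_b$ into these preimages changes the entries of $A$ by at most $1/4$. On the moved points, $u\circ H$ is a matrix of rank at most $r$ for every $u\in\mathcal T_r$. Now (1) gives $r\ge cm$. ∎

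### 3.2 Staircase coordinates

We flatten the cube into a thin sheet and lay it along a hypersurface whose facets are orthogonal to the axes. On each facet one variable is constant, and we choose its digits to spell the position of the facet. The colour classes and the digit encoding follow Kolmogorov [10] and Ostrand [14]. The hypersurface is a perturbed staircase of the kind used for monomial ideals [12].

Set
$$N=\lceil8\Lambda/\varepsilon\rceil,\qquad M=dN,\qquad B=4M,\qquad Q=2B^{d+1},$$
and
$$P=\Big\{p\in\mathbb Z^d:\ \sum_jp_j=0,\ \ p_1\equiv\dots\equiv p_d\pmod d\Big\}.$$
The common residue $k\in\{0,\dots,d-1\}$ is the *colour* of $p$. For $p\in\mathbb Z^d$ and $t\in\mathbb R^d$, let
$$\delta(p)=\sum_{j=1}^dB^j\,(p_j\bmod B)\in[0,B^{d+1}),\qquad b_p(t)=\min_j(t_j-Qp_j)-\delta(p).$$
We use two height functions,
$$\Psi_\infty=\max_{p\in P}b_p,\qquad\Psi_1=\max_{S}\sum_{p\in S}b_p,$$
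where $S$ runs over the nonempty finite subsets of $P$. Since $b_p\to-\infty$ locally uniformly as $|p|\to\infty$ in $P$, both are continuous and piecewise linear.

For either choice of $\Psi$, put
$$G(t)=\Big(\frac{t_1-t_d}{QM},\dots,\frac{t_{d-1}-t_d}{QM},\ \frac{\Psi(t)}M-1\Big).$$
The first $d-1$ components label the lines parallel to $\mathbf 1$. Along each such line, $\Psi$ increases with slope at least one. Thus $G$ is a continuous bijection of $\mathbb R^d$, and hence a homeomorphism. Our coordinates are $H=G^{-1}$.

To evaluate $\Psi$ from univariate data, define for each colour $k$
$$\theta_k(s)=(s-kQ)\bmod dQ,\qquad\pi_k(s)=(s-\theta_k(s))/Q,$$
and write $\pi_k(t)=(\pi_k(t_j))_j$. Let $s_{k,i}(t)=1$ if $i$ is the first index minimizing $\theta_k(t_i)$, and $s_{k,i}(t)=0$ otherwise. Finally, let
$$a_{k,i}(t)=\theta_k(t_i)-\delta(\pi_k(t))+2dQ\sum_j\pi_k(t_j),\qquad\beta_{k,i}=s_{k,i}\,a_{k,i}\,1[0<a_{k,i}<B].$$
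Each $a_{k,i}$ is a sum of univariate functions and is integer valued on $\mathbb Z^d$. We call $t\in\mathbb Z^d$ a *neighbour* of $x\in\mathcal X$ if $|t-H(x)|\le1$.

**Lemma 3.2 (One variable stores the position).** There is a map $\xi:\mathbb Z\to[0,1]^{d-1}$ such that every neighbour $t$ of every $x=(x',x_d)\in\mathcal X$ has the following properties.

(i) $\Psi_\infty(t)=\max_{k,i}\beta_{k,i}(t)>0$, $\ \Psi_1(t)=\sum_{k,i}\beta_{k,i}(t)$, and $|\Psi(t)/M-1-x_d|\le1/N$.

(ii) If $\beta_{k,i}(t)>0$, then $\beta_{k,i}(t)=t_i\bmod B$ and $|\xi(t_i)-x'|\le2/N$.

(iii) $|t|\le2BQ$.

*Proof.* First let $t\in\mathbb R^d$ satisfy $\Psi_\infty(t)<B$, and let $p\in P$ satisfy $b_p(t)>0$. We claim that
$$0\le t_j-Qp_j<dQ\quad\text{for all }j.\tag{2}$$
The left inequality is immediate. If the right one fails for some $j$, take $p'=p+de_j-\mathbf 1\in P$. All coordinates of $t-Qp'$ are then at least $Q$. Hence $b_{p'}(t)\ge Q-B^{d+1}\ge B$, a contradiction.

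By (2), $p=\pi_k(t)$, where $k$ is the colour of $p$. In particular, at most $d$ of the numbers $b_p(t)$ are positive.

At $H(x)$ we have $M\le\Psi\le2M$, and therefore $N\le\Psi_\infty\le2M$. The $b_p$ are $1$-Lipschitz, so $0<\Psi_\infty(t)<B$ at a neighbour $t$. At both points, the maximum defining $\Psi$ is attained with at most $d$ terms. Thus $|\Psi(t)-\Psi(H(x))|\le d=M/N$.

If $\sum_j\pi_k(t_j)\ne0$, then $|a_{k,i}(t)|\ge dQ$, and $\beta_{k,i}(t)=0$ for all $i$. Otherwise $p=\pi_k(t)$ belongs to $P$, and $a_{k,i}(t)=b_p(t)$ for the index with $s_{k,i}(t)=1$. So the positive $\beta_{k,i}(t)$ are exactly the positive $b_p(t)$, which proves (i).

If $\beta_{k,i}(t)>0$ and $p=\pi_k(t)$, then
$$t_i=Qp_i+\sum_jB^j(p_j\bmod B)+\beta_{k,i}(t).$$
The base-$B$ digits of $t_i\bmod B^{d+1}$ are therefore $\beta_{k,i}(t)$ and the residues of the $p_j$. By (2) and the definition of $G$,
$$|p_j-p_d-Mx_j|\le d+2/Q\le2d\qquad(j<d).$$
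Hence $p_j-p_d$ lies in $[-M,2M]$ and is determined by its residue modulo $B$. Define $\xi(t_i)$ by reading these differences from the digits, with representatives in $[-M,3M)$, dividing by $M$, and projecting onto $[0,1]^{d-1}$. This proves (ii).

By (i), such a $p$ exists. Its coordinates sum to zero and differ by at most $3M$, so $|p|\le B$. Now (2) gives (iii). ∎

### 3.3 Encoding of a minimum

For the rest of this section,
$$\Gamma=\{t\in\mathbb Z^d:|t|\le2BQ\},\qquad\ell=d\ln(2\Lambda/\varepsilon)\ge d.$$
Then $\ln(2|\Gamma|)\le\ell^C$. Every additive function tested below is bounded by $\exp(\ell^C)$ on $\Gamma$, so each test has cost at most $\ell^C$ by Lemma 2.2(iii).

Writing $s_{k,i}$ as a product of $d-1$ comparisons would give an exponential bound. A knockout tournament does better, because only logarithmically many of its matches cross any TT cut.

**Lemma 3.3 (Cost of a minimum).** Each $s_{k,i}$ has cost at most $\ell^{C\log d}$.

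*Proof.* The numbers $\kappa_j=d\,\theta_k(t_j)+j$ are distinct, and $s_{k,i}=1[\kappa_i=\min_j\kappa_j]$. For $i<j$, apply Lemma 2.2 in the two variables $t_i,t_j$ to $c_{ij}=1[\kappa_i<\kappa_j]$. We obtain independent unbiased random matrices $\tilde c_{ij}$ of rank at most $R\le\ell^C$. Their errors $e_{ij}=\|\tilde c_{ij}-c_{ij}\|_\infty$ satisfy $\mathbb Ee_{ij}\le d^{-2}$. Put $\tilde c_{ji}=1-\tilde c_{ij}$.

Bisect $\{1,\dots,d\}$ recursively into intervals, to depth $\lceil\log d\rceil$. Set $w_i^{\{i\}}=1$. If $J$ has children $J',J''$, in either order, set
$$w_i^J=w_i^{J'}\sum_{j\in J''}w_j^{J''}\,\tilde c_{ij}\qquad(i\in J').$$
The three factors in each term are independent. By induction, $\mathbb Ew_i^J=1[\kappa_i=\min_{j\in J}\kappa_j]$.

Since $|\tilde c_{ij}|+|\tilde c_{ji}|\le1+2e_{ij}$, another induction gives, pointwise,
$$\sum_{i\in J}|w_i^J|\le\prod_{i<j,\ i,j\in J}(1+2e_{ij}).$$
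At the root, therefore, $\mathbb Ew_i=s_{k,i}$ and $\mathbb E\|w_i\|_\infty\le(1+2d^{-2})^{d^2/2}<3$.

Fix a cut. Across it, $w_i^J$ has rank at most one unless the cut splits $J$. The cut splits at most one child of $J$, so each level multiplies the rank by at most $d(R+1)$. Hence $w_i$ has rank at most $(d(R+1))^{\lceil\log d\rceil}$.

Weight each nonzero outcome by its probability times its sup norm, and rescale it to have sup norm $\mathbb E\|w_i\|_\infty$. This writes $s_{k,i}$ as a convex combination of tensors with that rank bound and sup norm below $3$. ∎

### 3.4 Encoding of Lipschitz functions

We use two results on polynomial approximation.

- *Jackson's theorem.* A $\Lambda$-Lipschitz function on $[1/2,3]$ is within $C\Lambda/m$ of a polynomial of degree $m$.
- *Approximation of OR* ([4]; see also [7, Theorem 1]). For $0<\eta\le1/3$, there is a polynomial $q$ of degree at most $\min\{n,C\sqrt{n\log(1/\eta)}\}$ with $|q(0)-1|\le\eta$ and $|q(j)|\le\eta$ for $j=1,\dots,n$.

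**Theorem 3.4 (Universal rank-reducing coordinates).** Let $D=\min\{d,\sqrt{d\log(d/\varepsilon)},\Lambda/\varepsilon\}$. There is a piecewise linear homeomorphism $H$ of $\mathbb R^d$, depending only on $d,\Lambda,\varepsilon$, such that
$$\operatorname{rank}_\varepsilon(f;H)\le\varepsilon^{-2}\big(d\ln(2\Lambda/\varepsilon)\big)^{CD\log d}\qquad\text{for all }f\in\mathcal F_\Lambda.$$

*Proof.* It suffices to find a tensor $U$ on $\Gamma$, of cost at most $\ell^{CD\log d}$, such that
$$|U(t)-f(x)|\le\varepsilon/2\quad\text{whenever $t$ is a neighbour of $x$}.\tag{3}$$
Indeed, Lemma 2.2(ii) then gives a tensor of the required rank within $\varepsilon/2$ of $U$. The value of its multilinear interpolant at $H(x)$ is a convex combination of its values at neighbours of $x$. These lie in $\Gamma$ by Lemma 3.2(iii).

Below, $[s]$ denotes the projection of $s\in\mathbb R$ onto $[0,1]$.

**The case $D=\Lambda/\varepsilon$.** Take $\Psi=\Psi_1$ and put $\sigma=\sum_{k,i}\beta_{k,i}/M$. We have
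$$\frac{\beta_{k,i}}M=\frac{s_{k,i}}M\sum_{m=1}^{B-1}1[m\le a_{k,i}<B].$$
The right side is $s_{k,i}$ times an average of tests times a constant below $4$. So $\beta_{k,i}/M$ and $\sigma$ have cost at most $\ell^{C\log d}$.

For $y\in[0,1]^{d-1}$, the function $s\mapsto f(y,[s-1])/s$ is $6\Lambda$-Lipschitz on $[1/2,3]$. Approximate it within $\varepsilon/12$ by a polynomial $q_y$ of degree at most $CD$. Since $|q_y|\le3$ on this interval, expansion in Chebyshev polynomials bounds its monomial coefficients by $C^D$. Define
$$U(t)=\sum_{k,i}\frac{\beta_{k,i}(t)}M\;q_{\xi(t_i)}(\sigma(t)).$$
Each coefficient of $q_{\xi(t_i)}$ depends on one variable and so has rank at most one. Lemma 2.2(i) therefore gives the required cost.

At a neighbour of $x$ we have $\sigma\in[1/2,3]$. Thus $U(t)$ is within $\varepsilon/4$ of the convex combination
$$\sum_{k,i}\frac{\beta_{k,i}}{M\sigma}\,f(\xi(t_i),[\sigma-1]).$$
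By Lemma 3.2, each value of $f$ with positive weight is within $2\Lambda/N\le\varepsilon/4$ of $f(x)$. This proves (3).

**The other two cases.** Take $\Psi=\Psi_\infty$ and define
$$E_{k,i}=s_{k,i}\,1[0<a_{k,i}<B],\qquad V_{k,i}=\sum_{l\ne k}\sum_jE_{l,j}\,1[d\,a_{l,j}+l>d\,a_{k,i}+k].$$
Both have cost at most $\ell^{C\log d}$. At most one $E_{k,i}$ per colour is nonzero, so $V_{k,i}\in\{0,\dots,d-1\}$. At a neighbour of $x$, exactly one pair $(k,i)$ has $E_{k,i}=1$ and $V_{k,i}=0$. For that pair, $\beta_{k,i}=\Psi_\infty$.

Let $q$ be the OR polynomial for $n=d-1$ and $\eta=\varepsilon/(4d)$. Its degree $m$ is at most $\min\{d-1,CD\}$. In Newton's formula $q(z)=\sum_{j\le m}\Delta^jq(0)\binom zj$, we have $|\Delta^jq(0)|\le2^{j+1}$. The absolute values of the coefficients of $\binom zj$ sum to one, so those of $q$ sum to at most $2^{m+2}$. Consequently,
$$U(t)=\sum_{k,i}f\Big(\xi(t_i),\Big[\frac{t_i\bmod B}M-1\Big]\Big)\,E_{k,i}(t)\,q(V_{k,i}(t))$$
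has the required cost. At most $d$ terms are nonzero. By Lemma 3.2, the error at a neighbour of $x$ is at most $d\eta+2\Lambda/N\le\varepsilon/2$. ∎

**Corollary 3.5 (Realization without a lift).** Let $r$ be the bound of Theorem 3.4 with $D=\min\{d,\sqrt{d\log(d/\varepsilon)}\}$. For a suitable finite basis, every $f\in\mathcal F_\Lambda$ is within $2\varepsilon$ of a CTT of width $d$ consisting of an invertible affine layer, invertible layers of rank one, and a last layer of rank at most $r+1$. Only the last layer depends on $f$.

*Proof.* Use $\Psi=\Psi_\infty$. Then $H(x)=A(x)+h(A(x))\mathbf 1$, where
$$A(x)=QM(x',0)+M(1+x_d)\mathbf 1,\qquad h(t)=t_d-\Psi_\infty(t).$$
The function $h$ is constant along $\mathbf 1$. By the Stone–Weierstrass theorem, it is a uniform limit on $A(\mathcal X)$ of sums $\sum_\nu c_\nu e^{\langle\lambda_\nu,t\rangle}$ with $\lambda_\nu\perp\mathbf 1$.

Each $\psi_\nu(t)=c_\nu e^{\langle\lambda_\nu,t\rangle}\mathbf 1$ has rank one, and $\mathrm{Id}+\psi_\nu$ has inverse $\mathrm{Id}-\psi_\nu$. These layers compose to $\mathrm{Id}+\sum_\nu\psi_\nu$.

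The interpolants $u$ in Theorem 3.4 have grid values bounded independently of $f$, so they share a Lipschitz constant. One approximation of $h$ therefore serves all $f$. Finish with $\psi_L(t)=(u(t)-t_1)e_1$ and $\mathfrak R(t)=t_1$. ∎

**Remark 3.6 (Ranks and storage).** These results bound ranks, not the number of parameters or the depth. The cores have $(d\Lambda/\varepsilon)^{O(d)}$ nodes. As in Kolmogorov's theorem, the information in $f$ has moved into univariate functions.

## 4 Limits of rank reduction

We now let $H$ be an arbitrary change of coordinates. Its image may be very thin, and $u$ is unconstrained outside it. We first locate a useful product set inside the image, and then count the distinct slices of the target on that set.

Write $t=(y,z)$ according to any one TT cut. Only the rank across this cut is used. Let $g_0(x)=2\operatorname{dist}(x,\partial\mathcal X)\in[0,1]$. Define $g=g_0\circ H^{-1}$ on $H(\mathcal X)$, and $g=0$ elsewhere. By invariance of domain, $\partial H(\mathcal X)\subset H(\partial\mathcal X)$, so $g$ is continuous.

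### 4.1 Product sets inside a chart

**Lemma 4.1 (A box with variation in both directions).** There are closed balls $Y,Z$ with $Y\times Z\subset H(\mathcal X)$, and a closed interval $J$ of length $1/18$, with the following property. Every $s\in J$ equals $g(y,z)$ at a point of $Y\times Z$ for which the intervals $g(y,Z)$ and $g(Y,z)$ both have length at least $1/18$.

We call such points *good*.

*Proof.* Choose $(y_*,z_*)$ with $g(y_*,z_*)=1$. Let $Y,Z$ be the balls of radii $\alpha,\beta\in[0,R]$ about $y_*,z_*$, with $R$ large. Put
$$\omega_1=\max_{z\in Z}\operatorname{length}g(Y,z),\qquad\omega_2=\max_{y\in Y}\operatorname{length}g(y,Z).$$
These are continuous in $(\alpha,\beta)$. The first equals $0$ for $\alpha=0$ and $1$ for $\alpha=R$, and the second behaves likewise in $\beta$. By the Poincaré–Miranda theorem, some radii give $\omega_1=\omega_2=1/3$. Then $g\ge1/3$ on $Y\times Z$, so this box lies in $H(\mathcal X)$.

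Let $\tau=1/18$. Call $y\in Y$ *flat* if $g(y,Z)$ has length less than $\tau$, and define flat $z\in Z$ in the same way. If no $z$ is flat, every point of a slice attaining $\omega_2$ is good, and we are done. The case in which no $y$ is flat is symmetric.

Otherwise take flat $y_1,z_1$ and put $s_1=g(y_1,z_1)$. If $y$ is flat, passing through $(y,z_1)$ gives $|g(y,z)-s_1|<2\tau$. The same bound holds if $z$ is flat. So every point with $|g-s_1|\ge2\tau$ is good. The interval $g(Y\times Z)$ has length at least $6\tau$, and hence extends at least $3\tau$ to one side of $s_1$. ∎

**Lemma 4.2 (Low rank allows few slices).** Let $|f|\le1$, $\operatorname{rank}_\varepsilon(f;H)\le r$ and $F=f\circ H^{-1}$. Then $Y\times Z$ splits into at most $(4/\varepsilon)^{2r}$ classes such that any points $(y,z),(y',z')$ of one class satisfy
$$\sup_Z|F(y,\cdot)-F(y',\cdot)|\le4\varepsilon,\qquad\sup_Y|F(\cdot,z)-F(\cdot,z')|\le4\varepsilon.$$

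*Proof.* The slices $u(y,\cdot)$ of the approximant lie in the ball of radius $3/2$ of a subspace of $C(Z)$ of dimension at most $r$. This ball is covered by $(1+3/\varepsilon)^r\le(4/\varepsilon)^r$ balls of radius $\varepsilon$. Do the same for the slices $u(\cdot,z)$, and use $|F-u|\le\varepsilon$. ∎

### 4.2 Coordinates common to all targets

**Theorem 4.3 (Logarithmic lower bound).** For $\Lambda\ge227$ and every change of coordinates $H$, some $f\in\mathcal F_\Lambda$ satisfies
$$\operatorname{rank}_{1/20}(f;H)\ge\tfrac1{38}\log\lfloor\Lambda/227\rfloor.$$

*Proof.* Let $m=\lfloor\Lambda/227\rfloor$ and $n=18m$. The three functions
$$\cos(2\pi ng_0),\qquad\sin(2\pi ng_0),\qquad\big(1-2\operatorname{dist}(ng_0,m\mathbb Z)\big)_+$$
belong to $\mathcal F_\Lambda$. Suppose that each has rank at most $r$ at accuracy $1/20$. Intersecting their partitions from Lemma 4.2 gives at most $80^{6r}$ classes. Let $(y,z),(y',z')$ be good points of one class.

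By the first two functions, $ng(y,\cdot)-ng(y',\cdot)$ stays within $1/10$ of $\mathbb Z$. Since $Z$ is connected, it stays within $1/10$ of a single integer $\nu$. The interval $ng(y,Z)$ contains a multiple of $m$. At a point where this value is attained, the third function forces $ng(y',\cdot)$ to be within $1/10$ of $m\mathbb Z$. Hence $\nu\in m\mathbb Z$.

The same argument applies to $ng(\cdot,z)-ng(\cdot,z')$. Passing through $(y',z)$, we find that $ng(y,z)-ng(y',z')$ is within $1/5$ of $m\mathbb Z$.

The interval $nJ$ contains $m$ consecutive integers. Good points attaining them lie in distinct classes, so $m\le80^{6r}\le2^{38r}$. ∎

### 4.3 Coordinates adapted to the target

A single real function is harder to handle. A slice can move back and forth on one monotone slope of the target and so imitate any other slice. We prevent this with a profile that has no long monotone slopes. It is the crooked pattern from the construction of the pseudo-arc [2, 11], and Lemma 4.4 is a finite form of hereditary indecomposability.

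For integers $i\ne j$, define a piecewise linear walk $W(i,j)$ from $i$ to $j$ with unit steps. If $|i-j|\le2$, it is monotone. Otherwise, with $e=\operatorname{sign}(j-i)$, it is the concatenation
$$W(i,j)=W(i,j-e)\;W(j-e,i+e)\;W(i+e,j).\tag{4}$$
By induction, $W(i,j)$ has at most $3^{|i-j|}$ steps and lies strictly between $i$ and $j$ except at its ends.

For $n\ge2$, let $\chi:[0,1]\to[0,n]$ run at constant speed through $36$ walks that alternate between $W(0,n)$ and $W(n,0)$. A *block* is an interval on which $\chi$ traces some $W(i,j)$. Every closed subinterval of $[0,1]$ of length $1/18$ contains a block with range $[0,n]$.

**Lemma 4.4 (Ranges are almost nested).** Let $I,I'\subset[0,1]$ be intersecting compact intervals with $\chi(I)=[a,b]$ and $\chi(I')=[a',b']$. Then $a'<a+2$ or $b'<b+2$.

*Proof.* We first show that if $\chi$ has integer values $p,q$ at the ends of an interval $K$, and lies strictly between them inside $K$, then $K$ is a block.

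The interior of $K$ avoids the values $0$ and $n$, so $K$ lies in a block. Take a smallest one, tracing $W(i,j)$. If this walk is monotone, the claim is clear. Otherwise, by minimality, the interior of $K$ contains one of the two junctions in (4).

If it contains the first junction, whose value is $j-e$, then $p$ or $q$ equals $j$. So $K$ reaches the end of the block, and its interior also contains the second junction, whose value is $i+e$. Then $p$ or $q$ equals $i$, and $K$ is the whole block. Starting from the second junction is symmetric. This proves the claim.

Now suppose that $a'\ge a+2$ and $b'\ge b+2$. Put $p=\lceil a\rceil$ and $q=\lfloor b'\rfloor$. Since $a'\le b$, we have $q-p\ge3$. A shortest subinterval of $I\cup I'$ joining the values $p$ and $q$ is a block. By (4), it contains three points in monotone order with values $p$, $q-1$ and $p+1$.

The outer two values are below $a'$, so the outer two points belong to $I$. The middle point then belongs to $I$ as well. But $q-1>b'-2\ge b$, a contradiction. ∎

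**Theorem 4.5 (High rank in every coordinate system).** For $n\ge2$, the function $f_n=\frac1n\,\chi\circ g_0$ belongs to $\mathcal F_\Lambda$ with $\Lambda=72\cdot3^n$. For every change of coordinates $H$,
$$\operatorname{rank}_{1/(4n)}(f_n;H)\ge\frac{\lfloor(n-2)/8\rfloor}{2\log(16n)}.$$

*Proof.* The Lipschitz bound follows from the number of steps. Let $r$ be the rank in question, $h=\lfloor(n-2)/8\rfloor$ and $F=\chi\circ g$. Lemma 4.2 gives at most $(16n)^{2r}$ classes, within each of which the slices of $F$ differ by at most $1$. We find $2^h$ points in distinct classes.

Applying (4) eight times shows that a block with range $[i,j]$, $j-i\ge10$, contains blocks with ranges $[i,j-8]$ and $[i+8,j]$. Starting from a block with range $[0,n]$ inside $J$, we obtain a binary tree of nested blocks of depth $h$. For each leaf, choose a good point whose value under $g$ lies in the leaf block.

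Suppose that the points $(y,z)$ and $(y',z')$ of two different leaves share a class. Where their branches separate, we find blocks $I\ni g(y,z)$ and $I'\ni g(y',z')$. After exchanging the points if necessary, their ranges are $[a,b]$ and $[a+8,b+8]$.

Since $(y,z)$ is good, $F(y,Z)=[0,n]$. Contracting $Z$ continuously towards $z$ gives a ball $Z'\subset Z$ that contains $z$ and for which $F(y,Z')$ has length exactly $b-a$. The intervals $g(y,Z')$ and $I$ intersect, and their images under $\chi$ have equal length. By Lemma 4.4, the endpoints of $F(y,Z')$ are within $2$ of $a$ and $b$. Comparing slices gives
$$\min F(y',Z')\le a+3,\qquad\max F(y',Z')\le b+3.$$

The same argument at $(y',z')$, in the other variable, gives a ball $Y'\subset Y$ containing $y'$ with
$$\min F(Y',z)\ge a+5,\qquad\max F(Y',z)\ge b+5.$$
Both intervals $g(y',Z')$ and $g(Y',z)$ contain $g(y',z)$. This contradicts Lemma 4.4. Therefore $2^h\le(16n)^{2r}$. ∎

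### 4.4 Failure of universal approximation

**Corollary 4.6 (Non-universality in $C(\mathcal X)$).** For every $r$, the set
$$\{u\circ H:\ u\in\mathcal T_r,\ H\text{ a change of coordinates}\}$$
is nowhere dense in $C(\mathcal X)$. The same holds for scalar CTTs with $\mathfrak L=\mathrm{Id}$, a last layer of rank at most $r$, and injective earlier layers. The depth, the continuous basis and the ranks of the earlier layers may all be unrestricted.

*Proof.* Choose $n$ so that the bound of Theorem 4.5 exceeds $r+1$. An arbitrarily small perturbation makes a given continuous function equal, on a small cube, to a constant plus $\eta$ times a rescaled copy of $f_n$, with $\eta>0$. Subtracting a constant raises the rank by at most one. So no $u\circ H$ with $u\in\mathcal T_r$ lies within $\eta/(4n)$ of the perturbed function.

For CTTs, note that $\mathfrak R\circ(\mathrm{Id}+\psi_L)\in\mathcal T_{r+2}$. ∎

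By Baire's theorem, a generic continuous function therefore satisfies $\min_H\operatorname{rank}_\varepsilon(f;H)\to\infty$ as $\varepsilon\to0$. One extra variable removes the obstruction: the invertible rank-one layers $(x_0,x)\mapsto(x_0+cx^\alpha,x)$ accumulate any polynomial in $x_0$.

**Remark 4.7 (Open questions).** Our bounds do not determine the optimal powers of $\log\Lambda$ and $1/\varepsilon$, or whether $d^{O(\log d)}$ can be replaced by a polynomial. We also do not know whether, at fixed accuracy, coordinates adapted to one real function can make its rank independent of $\Lambda$.
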